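# Explicit Test Matrices for the Jacobi Inverse Eigenvalue Problem: A Classification for Spectra Given by Rational Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Jacobi matrix of order $n$ is determined, up to signs, by its eigenvalues $\lambda_k$ and the eigenvalues $\mu_k$ of its leading principal submatrix. Suppose that each spectrum is given, for all large $n$, by one rational function of $(k,n)$, or of $(q^k,q^n,q)$ with $q$ a free parameter. We prove that the entries are given by finitely many algebraic formulas if and only if $\lambda_k=\lambda(k)$ and $\mu_k=\lambda(k+\gamma)$ for a linear, quadratic, $q$-linear or $q$-quadratic grid $\lambda$. No duality or difference equation is assumed. For all other such data with rational coefficients, the digit length or the degree in $q$ of the entries is larger by a power of $n$, for a positive proportion of orders. The same grids are forced when one spectrum and hypergeometric weights are prescribed. We apply the result to persymmetric matrices and spring-mass systems.

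## 1. Introduction

Hochstadt's inverse eigenvalue problem [10] starts from real numbers

$$\lambda_0<\mu_0<\lambda_1<\cdots<\mu_{n-2}<\lambda_{n-1}. \tag{1.1}$$

It asks for a Jacobi matrix $J$, that is, a real symmetric tridiagonal matrix with diagonal $a_1,\dots,a_n$ and non-zero off-diagonal $b_1,\dots,b_{n-1}$, whose eigenvalues are the $\lambda_k$. The matrix $J^o$ obtained by deleting the last row and column must have the eigenvalues $\mu_k$. A solution exists, and the $a_i$ and $b_i^2$ are unique.

There are several algorithms for computing it [3, 7, 8]. Their accuracy is best measured on examples of arbitrary size in which the entries and both spectra are known exactly. Gladwell, Jones and Willms [6] found such a matrix, $A(n)$, for the data $\lambda_k=2k$, $\mu_k=2k+1$:

$$a_i=n-1,\qquad b_i^2=\tfrac14\, i(2n-1-i)\quad(i<n-1),\qquad b_{n-1}^2=\tfrac12\, n(n-1). \tag{1.2}$$

Which other data have an explicit solution? For instance, is there one when $0,1,2,\dots$ are replaced by their squares, or by their cubes?

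Many tridiagonal matrices with an explicit spectrum have been constructed [1, 4, 14, 17], and many of them come from the Askey scheme of orthogonal polynomials [11]. The standard characterizations of that scheme, such as those of Leonard [13] and of Vinet and Zhedanov [18], assume that the eigenvectors satisfy a second difference equation in the spectral variable. They do not apply to a matrix that is only known to have formulas for its entries and eigenvalues.

We settle the question when each spectrum is given by a single rational formula. The squares have an explicit solution and the cubes do not. The obstruction is arithmetic. If the two spectra have exactly $g\ge1$ values in common modulo a prime, then that prime divides $b_g^2$. Away from the classical grids, too many primes produce such coincidences for short formulas to accommodate them.

Section 2 contains the theorems and their proofs. Section 3 relates them to known matrices and treats the persymmetric problem. Section 4 concerns spring-mass systems.

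## 2. Main Result

### 2.1. Statements

A *formula* is a real rational function of one of two types:

- an *additive* formula is a function of $(k,n)$;
- a *multiplicative* formula is a function of $(q^k,q^n,q)$, where $q$ is a free parameter.

All formulas in one problem have the same type and are defined at the required indices. All hypotheses are to hold for every large $n$. In the multiplicative case, inequalities such as (1.1) are to hold for $q$ in a non-empty open subinterval of $(1,\infty)$, which may depend on $n$. The $a_i$ and $b_i^2$ are then elements of $\mathbb R(q)$. We write $\lambda_k=\lambda(k)$, suppressing $n$ and $q$.

The entries are allowed more freedom than the data. We say that $J$ has *closed form* if there is a finite list of real polynomials $\Phi(t;i,n)$, respectively $\Phi(t;q^i,q^n,q)$, with the following property. Each $a_i$ and each $b_i^2$ is a root $t$ of some member of the list that does not vanish identically for that $i$ and $n$. This permits radicals, exceptional entries as in (1.2), and arbitrary switching among finitely many expressions.

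A *grid* is a formula, non-constant in $x$, of the shape

$$\lambda(x)=Ax^2+Bx+C\qquad\text{or}\qquad \lambda(x)=Aq^{mx}+Bq^{-mx}+C,$$

where $m$ is a positive integer and $A,B,C$ are rational in $n$, respectively in $(q^n,q)$. The data (1.1) are *classical* if $\lambda$ is a grid and

$$\mu(x)=\lambda(x+\gamma),\qquad 0<\gamma<1,$$

with $\gamma$ rational in $n$, respectively $q^{m\gamma}$ rational in $(q^n,q)$.

For the two kinds of grid put

$$[x]=x,\quad \langle x\rangle=Ax+B,\qquad\text{or}\qquad [x]=q^{mx/2}-q^{-mx/2},\quad \langle x\rangle=Aq^{mx/2}-Bq^{-mx/2}.$$

Then $\lambda(x)-\lambda(y)=[x-y]\langle x+y\rangle$. Define

$$f(j)=\frac{[j]\,[j+1-\gamma]\,[n-1-j]\,\langle n-1+\gamma+j\rangle}{[2j]\,[2j+1]},$$

where $[j]/[2j]$ means $1/2$ at $j=0$.

**Theorem 2.1.** *Let the data (1.1) be given by formulas $\lambda$ and $\mu$. Then $J$ has closed form if and only if the data are classical. In that case*

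$$\begin{aligned}
a_{n-j}&=\lambda(0)+f(j)+f(-j), && 0\le j\le n-1,\\
b_{n-j}^2&=f(j-1)f(-j), && 2\le j\le n-1,\\
b_{n-1}^2&=2f(0)f(-1).
\end{aligned}\tag{2.1}$$

For additive data with rational coefficients, the numbers (2.1) have $O(\log n)$ digits. For multiplicative data they have degree $O(n)$ in $q$. Non-classical data are separated from these bounds by a power of $n$.

**Theorem 2.2.** *Let the data (1.1) be given by formulas, and suppose they are not classical. Then there is $c>0$ such that the following hold.*

*(a) Suppose the formulas are additive with rational coefficients. For all large $N$, and for at least $cN$ of the orders $n\in[N,2N]$, some $a_i$ or $b_i^2$ has a reduced numerator or denominator with at least $c\,n^{2/3}/\log^5 n$ digits.*

*(b) Suppose the formulas are multiplicative. For all large $n$, some $a_i$ or $b_i^2$ has degree at least $cn^2$ in $q$. If $\lambda$ and $\mu$ are Laurent polynomials in $q^k$, the largest degree has exact order $n^3$.*

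In the other standard form of the inverse problem, one prescribes the $\lambda_k$ and the *weights* $w_k$, the squared last components of the unit eigenvectors.

**Theorem 2.3.** *Suppose the eigenvalues $\lambda_k$ of $J$ and the ratios $w_{k+1}/w_k$ are given by formulas. If $J$ has closed form, then $\lambda$ is a grid.*

### 2.2. The classical data

We first prove (2.1). Consider the multiplicative case. Renaming $q^m$, we may take $m=1$. With $Z=q^j$,

$$f(j)=\frac{q^{1-n}(q^{1-\gamma}Z-1)(q^{n-1}-Z)(Aq^{n-1+\gamma}Z-B)}{(Z+1)(qZ^2-1)}.$$

This tends to $-A$ as $Z\to\infty$ and to $-B$ as $Z\to0$. Let

$$\mathcal L\varphi(j)=\big(f(j)+f(-j)\big)\varphi(j)-f(j)\varphi(j+1)-f(-j)\varphi(j-1).$$

Since $f(n-1)=0$, this operator acts on the values at $j=0,\dots,n-1$ of even functions. The matrix of $\lambda(0)+\mathcal L$ has the diagonal in (2.1), and the products of its opposite off-diagonal entries are the $b_i^2$ in (2.1).

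Take $\varphi=Z^k+Z^{-k}$. The poles at $qZ^2=1$ cancel in $f(j)(\varphi(j)-\varphi(j+1))$, because $\varphi(j)=\varphi(j+1)$ there. The function $\mathcal L\varphi$ is invariant under $Z\mapsto1/Z$, so it cannot have a simple pole at $Z=-1$. It is therefore a symmetric Laurent polynomial of degree at most $k$. Its coefficient of $Z^k$ is

$$A(q^k-1)+B(q^{-k}-1)=\lambda(k)-\lambda(0).$$

Thus $\mathcal L$ is triangular in this basis, and the eigenvalues of (2.1) are $\lambda(0),\dots,\lambda(n-1)$.

For the submatrix, replace $f$ in the two off-diagonal terms of $\mathcal L$ by

$$\tilde f(j)=f(j)\,[j+\gamma]/[j+1-\gamma],$$

and call the result $\tilde{\mathcal L}$. We have $\tilde f(j-1)\tilde f(-j)=f(j-1)f(-j)$. Hence $\lambda(0)+\tilde{\mathcal L}$, acting on the values at $j=1,\dots,n-1$ of odd functions, has the characteristic polynomial of the submatrix.

Take $\psi(j)=[(2k+1)j]$. Then $\psi=[j]\varphi$, where $\varphi$ is a symmetric Laurent polynomial of degree $k$, and

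$$f(j)\psi(j)-\tilde f(j)\psi(j+1)=\frac{f(j)}{[j+1-\gamma]}\Big([j][j+1-\gamma]\varphi(j)-[j+1][j+\gamma]\varphi(j+1)\Big).$$

The involution $Z\mapsto1/(qZ)$ exchanges the two terms in the parentheses, so the poles at $qZ^2=1$ again cancel. The quotient $\tilde{\mathcal L}\psi/[j]$ is symmetric and has at most simple poles at $Z=\pm1$, so it has none there. Thus $\tilde{\mathcal L}$ is also triangular. Its diagonal coefficients are

$$-A-B+Aq^{k+\gamma}+Bq^{-k-\gamma}=\lambda(k+\gamma)-\lambda(0),\qquad 0\le k\le n-2.$$

The additive case follows as a limit. Take $q=e^h$ and $\langle x\rangle=A[x]/h^2+B\cosh(hx/2)/h$, keep $\lambda(0)$ fixed, and let $h\to0$. In both cases the two characteristic polynomials determine the $a_i$ and $b_i^2$ by the Euclidean algorithm. This proves (2.1), and with it the sufficiency in Theorem 2.1. ∎

### 2.3. Two local lemmas

We now treat the *two-spectra problem* and the *weight problem* together, putting $\mu=\lambda$ in the latter. This subsection applies to a tridiagonal matrix over any field of characteristic zero, with non-zero products $b_i^2$ and distinct prescribed eigenvalues.

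Let $\chi$ and $\chi^o$ be the characteristic polynomials of $J$ and $J^o$. Write

$$\frac{\chi^o(z)}{\chi(z)}=\sum_k\frac{w_k}{z-\lambda_k}=\sum_{s\ge0}\frac{c_s}{z^{s+1}},\qquad H_r=\det(c_{i+j})_{0\le i,j<r},\qquad H_0=1.$$

The standard Hankel determinant identities [16] are

$$b_{n-r}^2=\frac{H_{r+1}H_{r-1}}{H_r^2},\qquad H_n=\prod_{i=1}^{n-1} b_i^{2i}=\prod_k w_k\prod_{k<l}(\lambda_k-\lambda_l)^2. \tag{2.2}$$

Let $v$ be a $\mathbb Z$-valued valuation of the field.

**Lemma 2.4.** *Suppose $\chi$ and $\chi^o$ are integral at $v$, and their reductions have a greatest common divisor of degree $g\ge1$. Then $v(b_g^2)>0$.*

**Proof.** All $c_s$ and $H_r$ are integral. The reduction of $\chi^o/\chi$ has a denominator of exact degree $n-g$ in lowest terms. By Kronecker's theorem on Hankel matrices of finite rank, the reduction of $H_{n-g}$ is non-zero and that of $H_{n-g+1}$ is zero. Apply (2.2) with $r=n-g$. ∎

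In the two-spectra problem, let the $t_j$ be all the numbers (1.1), with $e_j=1$ for the $\lambda_k$ and $e_j=-1$ for the $\mu_k$. In the weight problem, let $t_j=\lambda_j$ and $e_j=w_j/w_0$.

**Lemma 2.5.** *Let $\kappa$ be a positive integer and $M=\kappa^2+3\kappa+1$. Suppose that*

- *at least one and at most $\kappa$ of the $t_j$ are non-integral at $v$;*
- *$|v(e_j)|\le\kappa$ for all $j$;*
- *$v(1-t_i/t_j)\le\kappa$ for distinct non-integral $t_i,t_j$.*

*Then some $a_i$ or $b_i^2$ with $i\ge n-M$ is non-integral.*

**Proof.** Put $S_s=\sum_j e_jt_j^s$. The quotient $S_s/S_0$ is $\operatorname{tr}J^s-\operatorname{tr}(J^o)^s$ in the first problem and $(J^s)_{nn}$ in the second. Each is a sum over closed walks through the index $n$. It is therefore an integer polynomial in the $a_i,b_i^2$ with $i\ge n-s$.

If the conclusion fails, then $v(S_s)\ge-\kappa$ for $s\le M$. The same holds when the sums are restricted to the non-integral $t_j$. Let $t_i$ be one of these, and form

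$$z^{M-\kappa}\prod_j(1-z/t_j),$$

with the product over the others. This polynomial has integral coefficients and degree at most $M$. Summing its values at the non-integral $t_j$ against the $e_j$ leaves one term, so

$$-\kappa\le v(e_i)+(M-\kappa)v(t_i)+\kappa^2\le 2\kappa+\kappa^2-M.$$

This contradicts the choice of $M$. ∎

We shall show that closed form forces the following two conditions. In the multiplicative case we regard $\lambda$ and $\mu$ as functions of $X=q^x$ and $Y=q^y$, and write $T$ for $q^n$. Components of curves are taken over the algebraic closure of $\mathbb C(n)$ or $\mathbb C(T,q)$.

**(A)** $\lambda$ and $\mu$ are polynomials, respectively Laurent polynomials.

**(B)** Every component of the curve $\lambda(x)=\mu(y)$ is a line whose slope is a rational number. Respectively, every component of $\lambda(X)=\mu(Y)$ in the torus $XY\neq0$ is *binomial*, that is, of the form $X^aY^b=c$.

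Implied constants below depend only on the formulas and the ground field.

### 2.4. Additive data

**Proposition 2.6.** *Let the formulas be additive with coefficients in a number field $K$. Suppose that for all large $n$ they are realized by a matrix over $K$ as in §2.3. Let $h(n)$ be the largest logarithmic height of the $a_i$ and $b_i^2$. For large $N$ there are $\gg N$ orders $n\in[N,2N]$ for which:*

1. *if (A) fails, then $h(n)\gg n$;*
2. *if (A) holds and (B) fails, then $h(n)\gg n^{2/3}/\log^5n$ in the two-spectra problem, and $h(n)\gg n^{1/3}/\log^2n$ in the weight problem.*

**Proof.** A non-zero $\alpha\in K$ of height $h$ satisfies

$$\sum_{\mathfrak p}|v_{\mathfrak p}(\alpha)|\log \mathrm N\mathfrak p=O(h).$$

In particular, consider a non-zero value of a fixed rational function at integers of size $O(N)$. It is a non-unit at only $O(1)$ primes of norm at least $N/2$, and its valuations at these primes are bounded.

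We also use the Weil–Bombieri estimates [2]. An absolutely irreducible curve of bounded degree over $\mathbb F_p$ has $p+O(\sqrt p)$ points. For large $p$, the sum of $e^{2\pi i\phi/p}$ over these points is $O(\sqrt p)$ whenever $\phi$ is a non-constant regular function of bounded degree on the curve.

*Choice of primes.* In case 1, choose a finite pole of $\lambda$ or $\mu$. In case 2, choose a component $G(x,y)=0$ that violates (B). The pole, or the coefficients of $G$, are algebraic functions of $n$. After enlarging $K$, they are regular functions on an absolutely irreducible affine curve $\mathcal C$ over $K$. On this curve $n$ is a non-constant regular function, which we call $\nu$.

Delete finitely many points of $\mathcal C$ and finitely many primes, so that the following hold at every point of every reduction. The numerators and denominators of the formulas have integral coefficients, keep their degrees in $x$, and remain coprime. The polynomial $G$ keeps its non-zero terms and remains absolutely irreducible, which is possible by the Bertini–Noether theorem.

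Let $\mathfrak p$ have residue field $\mathbb F_p$. Call it *split for $n$* if $\mathcal C$ has an $\mathbb F_p$-point with $\nu\equiv n$. By Fourier expansion and the estimates above, the number of points with $\nu$ in an interval of length $\ell\le p$ is $\ell+O(\sqrt p\log p)$.

Let $N/2\le L\le N^{4/3}$. There are $\asymp L/\log L$ primes $\mathfrak p$ of degree one with $p\in[L,2L]$. Since $\nu$ has bounded fibres, each is split for $\gg N$ orders in $[N,2N]$. By double counting, $\gg N$ orders $n\in[N,2N]$ have $\gg L/\log L$ split primes with $p\in[L,2L]$. We work with these orders.

*Case 1.* Take $L=N/2$, so that $p\le n\le4p$. For each split prime with $p<n$, the chosen pole is congruent to an index $k\le n-2$. So at least one $t_j$ is non-integral, and only boundedly many are. Likewise only boundedly many ratios $w_{k+1}/w_k$ are non-units in the weight problem.

The height bound now gives the hypotheses of Lemma 2.5, with $\kappa$ independent of $n$. Thus $\gg N/\log N$ primes of norm at least $N/2$ divide the denominators of a bounded number of entries. Hence $h(n)\gg N$.

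*Case 2.* Take $L=N^{4/3}/\log^2N$. We claim that, after discarding $o(N)$ orders and $o(L/\log L)$ primes for each remaining order, every split prime has

$$\lambda_k\equiv\mu_l\quad\text{for some } k\ne l \text{ in } I=\{0,\dots,n-2\}. \tag{2.3}$$

Count the zeros of $G$ modulo $\mathfrak p$ in $I\times I$ by Fourier expansion. The main term has order

$$n^2/p\asymp N^{2/3}\log^2N.$$

The Fourier transform of the indicator function of $I$ satisfies $|\hat I(t)|\le p/(2|t|)$ for $0<|t|<p/2$. If $G$ is not linear, no non-zero linear form is constant on its curve. The error is then

$$O(\sqrt p\log^2p)=O(N^{2/3}\log N).$$

If $G$ defines a line of slope $r$, the error is at most $p^{-1}\sum_{t\ne0}|\hat I(t)\hat I(rt)|$. Put $D=N^{2/3}/\log^2N$. Unless $r\equiv s/t$ with $0<|s|,|t|\le D$, one factor in each term is at most $p/D$. The error is then

$$O(p\log p/D)=O(N^{2/3}\log N).$$

To count the exceptions, let $\Psi(r,n)=0$ be the irreducible equation of the slope over $K$. An exceptional prime divides one of $O(D^2)$ numbers $\Psi(s/t,n)$. If none of these is zero, there are only $O(D^2)=o(L/\log L)$ exceptional primes. There are three possibilities for the slope.

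- It is an irrational constant. Then none of the numbers is zero.
- It is a non-constant element of $K(n)$. Then its value at $n$ has multiplicative height $\gg n$, which exceeds $D$, so none is zero.
- $\Psi$ has degree at least two in $r$. Then $\Psi(\cdot,n)$ has no root in $K$ for all but $o(N)$ orders, by Hilbert's irreducibility theorem [15, Ch. 3].

So the number of zeros of $G$ in $I\times I$ tends to infinity. Only boundedly many lie on the diagonal. This proves (2.3).

In the two-spectra problem, each non-zero number $\lambda_k-\mu_l$ is divisible by $O(1)$ of our primes. The total number of congruent pairs, summed over these primes, is therefore $O(N^2)$. For at least half of the primes, the degree $g$ in Lemma 2.4 satisfies

$$1\le g\le g_0,\qquad g_0\asymp N^2\log L/L\asymp N^{2/3}\log^3N.$$

By that lemma, one of $b_1^2,\dots,b_{g_0}^2$ is divisible by $\gg L/(g_0\log L)$ primes of norm at least $L$. Its height is $\gg L/g_0\asymp N^{2/3}/\log^5N$.

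In the weight problem, put $\rho_k=w_{k+1}/w_k$. The number

$$1/w_0=1+\rho_0(1+\rho_1(1+\cdots))$$

has height $O(N\log N)$. So all the weights are units at all but $O(N)$ of our primes. By (2.2) and (2.3), each remaining prime divides some $b_i^2$. Hence $h(n)\gg L/N$. ∎

### 2.5. Multiplicative data

**Proposition 2.7.** *Let the formulas be multiplicative, and let $\delta(n)$ be the largest degree in $q$ of the $a_i$ and $b_i^2$. For all large $n$:*

1. *if (A) fails, then $\delta(n)\gg n^2$;*
2. *if (A) holds and (B) fails, then $\delta(n)\gg n^3$ in the two-spectra problem, and $\delta(n)\gg n^2$ in the weight problem.*

**Proof.** The valuations are now the orders of vanishing at points $q_0\in\mathbb C^*$. Let $d=d(q_0)$ be the smaller of $n$ and the multiplicative order of $q_0$. Each value $d<n$ occurs for at most $d$ points.

A polynomial with boundedly many terms has non-zero roots of bounded multiplicity. This bounds the valuations of every non-zero value of a fixed rational function at powers of $q$.

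It has a second consequence. Let $G(X,Y,T,q)$ be a fixed polynomial involving at least two different monomials in $X,Y$. For a positive proportion of pairs $(k,l)\in I^2$, terms with different monomials in $X,Y,T$ give exponents in $G(q^k,q^l,q^n,q)$ that differ by $\gg n$. For these pairs, $G(q^k,q^l,q^n,q)$ has $\gg n$ distinct non-zero roots.

We call $G$ primitive if its coefficients in $\mathbb C[T,q]$ are coprime. It then vanishes identically in $X,Y$ at only finitely many points $(T,q)$.

*Case 1.* The denominator of $\lambda$ or $\mu$ has a primitive factor $G(X,T,q)$ involving at least two powers of $X$. There are $\gg n^2$ pairs $(k,q_0)$ with $G(q_0^k,q_0^n,q_0)=0$. Apart from $O(1)$ exceptions, each $q_0$ occurs in $O(n/d)$ pairs. The points with $d\le\varepsilon n$ therefore account for $O(\varepsilon n^2)$ pairs. For a small fixed $\varepsilon$, there remain $\gg n^2$ distinct points with $d>\varepsilon n$.

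Discard the $O(n)$ points at which a numerator or denominator of a formula drops degree in $X$, or the two acquire a common root. At the other points Lemma 2.5 applies with a fixed $\kappa$. So a bounded number of entries have $\gg n^2$ poles between them.

*Case 2.* Let $G(X,Y,T,q)$ be the primitive polynomial defining the union of the non-binomial components. Having a binomial factor is a constructible condition. Hence there is a non-zero polynomial $E(T,q)$ such that $G$ is non-zero and has no binomial factor wherever $E\ne0$.

We use the theorem of Evertse, Schlickewei and Schmidt [5]. It bounds the number of solutions of $\alpha_1x_1+\dots+\alpha_sx_s=1$, with no vanishing subsum, in a subgroup of $(\mathbb C^*)^s$ of finite rank. The bound depends only on $s$ and the rank.

It implies that if $E(q_0^n,q_0)\ne0$, then $G(X,Y,q_0^n,q_0)$ has only $O(1)$ zeros whose coordinates are powers of $q_0$. Indeed, at such a zero the terms of $G$ split into minimal vanishing subsums, and the ratios of monomials within each subsum take boundedly many values. Fix the splitting and these values. The points of the torus having these values form a coset of an algebraic subgroup, contained in the curve. As there is no binomial component, the coset is finite, of size bounded in terms of $\deg G$.

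There are $\gg n^3$ triples $(k,l,q_0)$ with $k\ne l$ and $G(q_0^k,q_0^l,q_0^n,q_0)=0$. We remove three kinds.

- The $O(1)$ points $q_0$ at which $G$ vanishes identically give $O(n^2)$ triples.
- Each other zero of $E(q^n,q)$ gives $O(n^2/d)$ triples, and there are $O(n)$ such zeros. Separating $d\le\sqrt n$ from $d>\sqrt n$, we get $O(n^{5/2})$ triples in all.
- Each remaining point with $d<n$ gives $O(n^2/d^2)$ triples, for a total of $O(n^2\log n)$.

This leaves $\gg n^3$ distinct points $q_0$. At each of them $G$ vanishes for some pair $k\neq l$, and for only $O(1)$ pairs altogether. Discard the $O(n)$ points at which a coefficient of $\lambda$ or $\mu$ has a pole, or $\lambda(X)-\mu(Y)$ vanishes identically.

In the two-spectra problem, the binomial components are defined by finitely many polynomials, each involving $X,Y$ through one monomial $X^aY^b$. As $k$ and $l$ vary, these give $O(n)$ Laurent polynomials in $q$, each of degree $O(n)$. They are non-zero because $\lambda_k\ne\mu_l$. Discard their $O(n^2)$ zeros. At each remaining point the degree $g$ in Lemma 2.4 is positive and bounded. So some $b_g^2$ has $\gg n^3$ zeros.

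In the weight problem, the ratios $\rho_k$ and the number $1/w_0$ have $O(n^2)$ zeros and poles in total. Discard these. By (2.2), the $b_i^2$ have $\gg n^3$ zeros between them, so $\delta(n)\gg n^2$. ∎

### 2.6. Proofs of the theorems

**Lemma 2.8.** *If (A) and (B) hold, then $\lambda$ is a grid. If (1.1) also holds, the data are classical.*

**Proof.** In the additive case, $\lambda$ and $\mu$ have the same degree $e$, since the curve contains a line. The top homogeneous part $\alpha x^e-\beta y^e$ of $\lambda(x)-\mu(y)$ splits into lines of rational slope, so $e\le2$. The slopes are distinct, so each line is defined over $\mathbb R(n)$.

In the multiplicative case, take a generic point of a component of $\lambda(X)=\lambda(X')$, and choose $Y$ with $\mu(Y)=\lambda(X)$. Both $(X,Y)$ and $(X',Y)$ satisfy binomial equations with non-zero exponents. Eliminating $Y$ shows that the component is binomial. Parametrize it as $X=\xi t^r$, $X'=t^{r'}$, with $r,r'$ coprime. Comparing degrees in $t$ gives $|r|=|r'|=1$.

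So the generic fibres of $\lambda$ are the orbits of a finite group of maps $X\mapsto cX^{\pm1}$. The invariants of such a group are generated by $X^m$ or by $X^m+cX^{-m}$, and $\lambda$ is a Möbius function of the generator. Its poles lie in $\{0,\infty\}$, so $\lambda=AX^m+BX^{-m}+C$. Substituting a parametrized component of $\lambda(X)=\mu(Y)$ gives

$$\mu=A\Gamma Y^{m'}+B\Gamma^{-1}Y^{-m'}+C,\qquad m'\in\mathbb Z\setminus\{0\},\quad\Gamma\in\mathbb R(T,q).$$

In both cases, the real solutions $(x,y)$ of $\lambda(x)=\mu(y)$ lie on at most two lines, with slopes independent of $n$. By (1.1), for each $k\le n-2$ there is $x\in(k,k+1)$ with $\lambda(x)=\mu(k)$. One line contains at least half of these points $(x,k)$. For large $n$ this line must be $x=y+\gamma$ with $0<\gamma<1$. Its equation shows that $\gamma\in\mathbb R(n)$, respectively that $q^{m\gamma}$ is $\Gamma$ or $B/(A\Gamma)$. ∎

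**Proof of Theorem 2.2.** By Lemma 2.8, (A) or (B) fails. The lower bounds follow from Propositions 2.6 and 2.7.

For the upper bound in (b), multiply the eigenvalues by a common denominator of degree $O(n)$. Then $c_s$ is a polynomial of degree $O(sn)$. Determinants of order at most $n$ in $c_0,\dots,c_{2n-1}$ have degree $O(n^3)$. Each $b_i^2$ is given by (2.2), and each $a_i$ is a difference of two quotients of such determinants [16]. ∎

**Proof of Theorems 2.1 and 2.3.** By §2.2 and Lemma 2.8, it remains to show that closed form implies (A) and (B). In the multiplicative case, closed form gives $\delta(n)=O(n)$, and Proposition 2.7 applies. In the additive case with algebraic coefficients, it gives $h(n)=O(\log n)$, and Proposition 2.6 applies.

For general real coefficients we specialize. Let $R\subset\mathbb C$ be a finitely generated $\mathbb Q$-algebra containing them, and let $W\subset R$ be a finite-dimensional $\mathbb Q$-subspace. There is a homomorphism $R\to\overline{\mathbb Q}$ that is injective on $W$. To see this, make $R$ finite over $\mathbb Q[\tau_1,\dots,\tau_s]$ by Noether normalization. Each non-zero element of $W$ divides its norm, which is a non-zero polynomial in the $\tau_j$ of bounded degree. Send each $\tau_j$ to an algebraic number of large degree over the field generated by the preceding ones, and extend the map to $R$.

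Let $W$ contain $1$ and the coefficients of the polynomials $\Phi$. Let it also contain the coefficients of the numerators and denominators of the formulas and of $\lambda(x)-\lambda(y)$, $\mu(x)-\mu(y)$ and $\lambda(x)-\mu(y)$. Then non-zero values of all these polynomials at integer points stay non-zero.

Extend the homomorphism to a place. The equations $\Phi=0$ show that the entries stay finite, that the $b_i^2$ stay non-zero, and that their images have height $O(\log n)$. The prescribed eigenvalues stay distinct. The specialized entries are determined rationally by the specialized data, so they lie in one number field.

Finally, a failure of (A) or (B) can be preserved. By first inverting finitely many elements of $R$, we preserve finite poles, the degrees of the absolutely irreducible components, and the non-constancy of slopes. By including the constant slopes in $R$ and $W$, we preserve their irrationality. A failure would therefore contradict Proposition 2.6. ∎

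## 3. Discussion

The matrices (2.1) belong to known families. In the additive case they are the recurrence matrices of the Racah or Hahn polynomials with $\alpha=-\gamma$ and $\beta=\gamma-1$, read from the last row upwards [11]. In the multiplicative case they are the $q$-analogues. They are closely related to the para-Krawtchouk and para-Racah matrices [12, 19].

The choice $\lambda(x)=2x$, $\gamma=1/2$ gives $A(n)$. Dyachenko and Tyaglov [4, Appendix A] explain an equivalent matrix both through Hahn polynomials and by folding the Sylvester–Kac matrix. What is new here is that the list is complete, together with the lower bounds for all other data given by formulas.

The idea of using the growth of heights to detect exact solvability appears in Halburd's test for discrete integrability [9]. In our problem, Lemma 2.4 turns it into a proof. The lemma can be seen at work in (1.2). For a prime $p$ with $n<p<2n-1$, the two spectra of $A(n)$ share $g=2n-1-p$ residues modulo $p$, and indeed $b_g^2=gp/4$.

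A persymmetric Jacobi matrix is symmetric about both diagonals and is determined by one spectrum. Explicit examples are sought for perfect state transfer in spin chains [20].

**Corollary 3.1.** *Let $\theta_0<\theta_1<\dots<\theta_{2n-2}$ be given by a formula. The persymmetric Jacobi matrix with these eigenvalues has closed form if and only if $\theta$ is a grid.*

**Proof.** On symmetric vectors the matrix acts as its leading $n\times n$ block with $b_{n-1}$ multiplied by $\sqrt2$. Call this matrix $J$. On antisymmetric vectors it acts as $J^o$. By interlacing, $\lambda(x)=\theta(2x)$ and $\mu(x)=\theta(2x+1)$. These data are classical exactly when $\theta$ is a grid, so Theorem 2.1 applies. ∎

Our theorems do not cover spectra given by several formulas, a fixed numerical $q$, or roots of unity depending on $n$. The last restriction is necessary. The Toeplitz matrix with $a_i=0$ and $b_i=1$ has the spectra $2\cos(k\pi/(n+1))$ and $2\cos(k\pi/n)$, which lie on different trigonometric grids. We also do not claim that the exponent $2/3$ in Theorem 2.2(a) is sharp.

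## 4. A Spring-Mass Model Problem

Consider masses $m_1,\dots,m_n$ in a line. A spring $k_1$ joins $m_1$ to a wall, and $k_{i+1}$ joins $m_i$ to $m_{i+1}$. Put $k_{n+1}=0$ and

$$a_i=\frac{k_i+k_{i+1}}{m_i},\qquad b_i^2=\frac{k_{i+1}^2}{m_im_{i+1}}.$$

The squared natural frequencies are the eigenvalues of $J$ when $m_n$ is free, and those of $J^o$ when it is clamped.

Suppose each of the ratios $k_i/m_i$ and $k_{i+1}/m_i$ is given by one of finitely many rational functions of $(i,n)$. This holds for the factorial expressions in [6]. Suppose also that both lists of squared frequencies are given by additive formulas. By Theorem 2.1, these lists must be $\lambda(k)$ and $\lambda(k+\gamma)$ with $\deg\lambda\le2$. In particular, no such chain has the squared frequencies $(2k+1)^e$ and $(2k+2)^e$ for an integer $e\ge3$.

The case $e=1$ is the chain of [6], whose mass ratio grows exponentially with $n$. The case $e=2$ gives the lowest frequencies of a uniform rod under the two end conditions. There $f(j)=(n-1-j)(n+j+\frac12)$, and substitution shows that (2.1) is realized by

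$$\frac{k_i}{m_i}=(2n-i)\big(i-\tfrac12\big),\qquad \frac{k_{i+1}}{m_i}=i\big(2n-i-\tfrac12\big)\quad(i<n),\qquad \frac{k_n}{m_n}=n(2n-1).$$

Hence

$$\frac{m_{i+1}}{m_i}=\frac{i}{i+\frac12}\cdot\frac{2n-i-\frac12}{2n-i-1}\qquad(i<n-1),$$

with half this value for $i=n-1$. It follows that $m_i/m_1\asymp i^{-1/2}$, so the mass ratio has order $\sqrt n$. This is the fixed-end counterpart of the free chain of Vaia and Spadini [17].

## 5. Conclusion

When each spectrum is given by one additive or multiplicative rational formula, Hochstadt's problem has a closed-form solution exactly when the second spectrum is a translate of the first along a grid. The resulting test matrices are those of (2.1). For other additive data with rational coefficients, some entry needs at least $n^{2/3-o(1)}$ digits for a positive proportion of orders, against $O(\log n)$ in the classical case. For other multiplicative data, the degree in $q$ rises from $O(n)$ to at least a constant times $n^2$, and to exact order $n^3$ for Laurent polynomial data.
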